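# How Many Types of Agents Does a Team Need? Replication Test Scores of Higher Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider teams whose utility is the expected value of a symmetric monotone submodular function of independent individual performances. For standard production functions, $k$ replicas of one well-chosen member achieve a constant fraction of the utility of any team of size $k$. This fact underlies the guarantees of replication test scores. We ask how many distinct members must be replicated to achieve a fraction $1-\epsilon$. For a class that includes concave functions of total production, best-shot and success-probability, we show that $O(1/\sqrt\epsilon)$ members suffice, regardless of the team size and the distributions. This is tight for best-shot. For constant elasticity of substitution production with parameter $1<p<\infty$, the worst-case number is $\Theta(p\log^3(1/\epsilon))$ as $\epsilon\to0$. For general submodular production and large $k$, it is $\Theta(\epsilon^{-1}\log k)$, even under the known sufficient conditions for a constant-factor test score. The same bounds give the price of treating identically distributed candidates alike in an arbitrary pool.

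## 1 Introduction

Stochastic submodular functions are a standard model of production by a group of individuals with uncertain performances. Each agent $i$ has an independent performance $X_i$, a production function $g$ maps performances to an output, and the team selection problem is to

$$\text{maximize } u(S)=\mathbf E[g(\{X_i:i\in S\})]\ \text{ subject to } |S|=k. \tag{1}$$

Kleinberg and Raghu [KR15] proposed to approach (1) by giving each agent a test score. Sekar, Vojnovic and Yun [SVY16] singled out the *replication test score* $a_i^k$, the utility of $k$ independent replicas of agent $i$. Under three conditions on $g$, called (S), (M) and (B), they proved that

$$(1-1/e)\min_{i\in S}a_i^k\le u(S)\le 4\max_{i\in S}a_i^k. \tag{2}$$

**The Value of Diversity.** The upper bound in (2) limits how far a diverse team can outperform a homogeneous one, a comparison that goes back to Hong and Page [HP04]. The factor cannot be reduced to one, because reliable and risky agents can do better together than either kind does alone. This leads to our question. *If we may replicate $s$ members of a team instead of one, how fast does the loss vanish as $s$ grows?* It is not clear in advance that the loss vanishes uniformly in $k$.

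**Replicas and Test Scores.** The question applies directly when replicas are available, as with runs of randomized algorithms or components bought from several suppliers. It also matters for a fixed pool. Selection by a test score accepts or rejects identically distributed candidates together, except for one group at the cutoff. Selection by $s$ tests with quotas allows $s$ such groups. Our results determine what this restriction costs.

**Summary of Contributions.** The table gives the worst-case number of types needed to retain a fraction $1-\epsilon$ of the utility.

| Production function | Number of types | Result |
|---|---|---|
| Aggregative class (concave total production, best-shot and others) | $\Theta(1/\sqrt\epsilon)$, attained by best-shot | Theorem 1 |
| Constant elasticity of substitution (CES), $1<p<\infty$ | $\Theta(p\log^3(1/\epsilon))$ for small $\epsilon$ | Theorem 2 |
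| Condition (S), with or without (M) and (B) | $\Theta(\epsilon^{-1}\log k)$ for large $k$ | Theorem 3 |

For aggregative production, the factor $4$ in (2) thus becomes $1+O(1/s^2)$ when $s$ members may be replicated. Under mild regularity, $g$ is aggregative whenever (M) holds and (B) holds with equality. Equality in (B) plays no role in (2). Here it separates a bound independent of $k$ from one that grows with $k$.

The first two upper bounds come from an exchange argument. We cut a team into two parts in two different ways and recombine the parts crosswise. The average loss of the two new teams is at most a *product* of two approximation errors, and a counting argument makes both errors small.

**Related Work.** The closest results concern $s=1$. These are (2), its version in [SVY21], and the theorem of Hamza, Jagers, Sudbury and Tokarev [HJST09] that the sharp factor for best-shot is $2-1/k$. Tokarev and Borovkov [TB09] showed that best-shot utility is concave in the multiplicities of the types, and studied pools with two types. We know of no earlier bound for this problem that tends to one with $s$ uniformly in $k$. Other work extends test scores to budgets [LVY21] or simplifies each agent's distribution [MNPR20, VW22]. We keep the distributions and reduce their number.

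Our problem resembles the approximate Carathéodory problem. There, Maurey's sampling argument [Pis81] gives squared error $O(1/s)$ in Hilbert space, and discrepancy methods can improve on sampling [DNTT18, RR22]. We borrow the pigeonhole step from Beck's partial colouring method [Bec81] and from Eisenbrand and Shmonin [ES06], who reduce the support of an integer solution using two subsets with equal sums. We also use classical entropy bounds for monotone [BS67] and analytic [KT59] functions, and Newman's geometric nodes [New64]. Poisson approximation and the separate treatment of rare large values, both used for Theorem 3, appear in stochastic optimization in [LY13, MNPR20].

**Outline of the Paper.** Section 2 gives the model and a framework for reducing the number of types. Section 3 states the guarantees and lower bounds, and Section 4 concludes. Proofs are in the appendices.

## 2 Model and Preliminary Results

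Throughout, $0<\epsilon\le1/2$ and logarithms are natural. The constants in $O$, $\Omega$ and $\Theta$ are absolute.

### 2.1 Teams and Production Functions

A production function $g$ is a Borel map from finite multisets of non-negative reals to $\mathbb R_+$, with $g(\emptyset)=0$. We write $P+Q$ for the union of multisets. We always assume the following form of condition (S).

**(S)** Adding or increasing an element does not decrease $g$, and $g(P+Q+\{t\})-g(P+Q)\le g(P+\{t\})-g(P)$.

The other two conditions of [SVY16] are as follows, where $g^{-1}(v)=\max\{t:g(\{t\})\le v\}$.

**(M)** $g(\{v,t\})-g(\{v\})$ is non-increasing in $v$, for every $t$.

**(B)** $g(\{g^{-1}(g(P)),t\})\le g(P+\{t\})$, for every non-empty $P$ and every $t$.

We call $g$ *aggregative* if a group affects the rest of a team only through its own output, with diminishing returns. Formally:

**(A)** If $g(P)\le g(P')$ and $g(Q)\le g(Q')$, then
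$$0\le g(P'+Q')-g(P+Q')\le g(P'+Q)-g(P+Q).$$

Appendix A relates (A) to (M) and (B), and verifies it for the following functions:

- total production $h(\sum_i t_i)$, with $h$ concave and non-decreasing and $h(0)=0$;
- best-shot $\max_i t_i$;
- CES $(\sum_i t_i^p)^{1/p}$, with $p\ge1$;
- success-probability $1-\prod_i(1-h(t_i))$, with $h:\mathbb R_+\to[0,1]$ non-decreasing.

There are $n$ *types*. An agent of type $i$ has a performance $X_i$ with distribution $F_i$, and $\mathbf E[g(\{X_i\})]<\infty$. A *team* is a vector $x\in\mathbb Z_+^n$ of multiplicities, and its size is $|x|=\sum_i x_i$. Let $X(x)$ be the multiset of the independent performances of its members, and let $u(x)=\mathbf E[g(X(x))]$. By (S), utility is a monotone submodular function of the set of members.

### 2.2 Replication Test Scores of Higher Order

**Definition 1.** The *replication test score* of a set $R$ of types is
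$$a_R^k=\max\{u(y):|y|=k,\ \operatorname{supp}y\subseteq R\}.$$
Let $\kappa(g,k,\epsilon)$ be the least $s\ge1$ such that, for all distributions and every team $x$ of size $k$, some $R\subseteq\operatorname{supp}x$ with $|R|\le s$ satisfies $a_R^k\ge(1-\epsilon)u(x)$.

Our upper bounds also hold when replicas are in limited supply. A *pool* is a vector $c\in\mathbb Z_+^n$. A team $y\le c$ *splits* type $i$ if $0<y_i<c_i$.

**Definition 2.** Let $\kappa^*(g,k,\epsilon)$ be the least $s\ge1$ with the following property. For all distributions, every pool $c$ and every team $x\le c$ of size $k$, some team $y\le c$ of size $k$ splits at most $s$ types and satisfies $u(y)\ge(1-\epsilon)u(x)$.

Taking $c_i=k+1$ on the support of $x$ and $c_i=0$ elsewhere shows that $\kappa\le\kappa^*$. Taking $y=x$ shows that $\kappa^*\le k$. We prove upper bounds for $\kappa^*$ and lower bounds for $\kappa$.

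### 2.3 Theoretical Framework: Sketching the Parts of a Team

The first lemma allows small changes in the size of a team.

**Lemma 1.** *Let $y\le c$ and $|c|\ge k$. There is a team $y'\le c$ of size $k$ that splits at most one more type than $y$ and satisfies $u(y')\ge\min\{1,k/|y|\}\,u(y)$.*

Two subteams $y,y'\le x$ give two ways to cut $x$ into two parts. Recombining the parts crosswise gives the teams $y+(x-y')$ and $y'+(x-y)$. Their total loss is
$$\Delta(y,y')=2u(x)-u(x+y-y')-u(x-y+y').$$

**Definition 3.** An *$\eta$-sketch* of a team $x$ is a labelling of its subteams such that $\Delta(y,y')\le2\eta\,u(x)$ whenever $y$ and $y'$ have the same label and $x-y$ and $x-y'$ have the same label.

**Intuition:** A team with many types has exponentially many subteams. If there are few labels, two very different subteams are interchangeable. Exchanging them removes a constant fraction of the types, in whichever direction the exchange is made.

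**Lemma 2.** *Let $M\ge\log(1/\epsilon)$. Suppose that for all distributions and every $0<\eta\le\epsilon$, every team has an $\eta$-sketch with at most $\exp(M\epsilon/\eta)$ labels. Then $\kappa^*(g,k,\epsilon)=O(M)$ for all $k$.*

## 3 Approximation Guarantees of Teams with Few Types

### 3.1 Aggregative Production

Let $f_y(t)=\Pr[g(X(y))>t]$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb R_+)$. The following exchange inequality is the source of the quadratic rate.

**Lemma 3.** *If $g$ satisfies (S) and (A), then for all $y,y'\le x$,*
$$|\Delta(y,y')|\le\|f_y-f_{y'}\|\cdot\|f_{x-y}-f_{x-y'}\|.$$

After normalization, a tail function can be described to $L^2$ accuracy $\sqrt\eta$ with $O(1/\sqrt\eta)$ bits. By Lemma 3, these descriptions form an $\eta$-sketch.

**Theorem 1.** *If $g$ satisfies (S) and (A), then $\kappa^*(g,k,\epsilon)=O(1/\sqrt\epsilon)$ for all $k$.*

*Moreover, this bound is tight. For best-shot production and all $s\ge1$ and $k\ge2s$, there are $2s$ types and a team $x$ of size $k$ such that every team $y$ of size $k$ with at most $s$ of these types satisfies*
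$$u(y)\le\Big(1-\frac1{6000s^2}\Big)u(x).$$
*Hence $\kappa(g,k,\epsilon)=\Theta(\min\{k,1/\sqrt\epsilon\})$ for best-shot.*

An *$s$-test rule* consists of $s$ rankings of the types and $s$ quotas that sum to $k$. It fills each quota in turn with the highest-ranked agents not yet selected.

**Corollary 1.** *If $g$ satisfies (S) and (A), then every set $S$ of $k$ agents satisfies*
$$u(S)\le\big(1+O(1/s^2)\big)\max_{R\subseteq S,\ |R|\le s}a_R^k.$$
*Furthermore, every pool has an $s$-test rule that is a $(1-O(1/s^2))$-approximation for (1). For best-shot and $k\ge2s$, there are pools on which no $s$-test rule achieves more than $1-\Omega(1/s^2)$.*

The rankings in the positive statement depend on the pool. The negative statement holds even for such rankings.

Top-$m$ production, the sum of the $m$ largest performances, is not aggregative for $m\ge2$. The method applies to it as well.

**Claim 1.** *For top-$m$ production, $\kappa^*(g,k,\epsilon)=O(m/\sqrt\epsilon)$ for all $k$.*

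### 3.2 CES Production

CES production is additive at $p=1$, where one type suffices, and tends to best-shot as $p\to\infty$. Between these extremes we can use Laplace transforms in place of tail functions. They are analytic, and so need far fewer labels.

**Theorem 2.** *For CES production with $1<p<\infty$, we have $\kappa^*(g,k,\epsilon)=O(p\log^3(1/\epsilon))$ for all $k$.*

*Moreover, this bound is tight. For every $\epsilon\le\epsilon_0(p)$ there is a team size $k=\Omega(p\log^3(1/\epsilon))$ for which $\kappa(g,k,\epsilon)=k$.*

The three logarithms come from the length of the relevant range on a logarithmic scale, the number of Taylor coefficients per unit length, and the number of bits per coefficient.

### 3.3 General Submodular Production

Under (S), (M) and (B), one type always achieves a quarter of the utility, by (2). Nevertheless, no bounded number of types achieves nearly all of it.

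**Theorem 3.** *If $g$ satisfies (S), then*
$$\kappa^*(g,k,\epsilon)=O\big(\epsilon^{-1}\log k+\epsilon^{-3}\log(1/\epsilon)\big).$$
*Conversely, for all sufficiently small $\epsilon$ and all $k\ge\epsilon^{-9}$, there is a function $g$ satisfying (S), (M) and (B) with $\kappa(g,k,\epsilon)=\Omega(\epsilon^{-1}\log k)$.*

The two bounds match once $k$ is large in terms of $\epsilon$.

## 4 Conclusion

We have determined how fast a team of replicas approaches the utility of an arbitrary team as the number $s$ of types grows. The worst-case loss is of order $1/s^2$ for aggregative production and $\exp(-\Theta((s/p)^{1/3}))$ for CES. General submodular production requires logarithmically many types in the team size.

Some questions remain. The pigeonhole step is not constructive, and we do not give a polynomial-time algorithm for it. We do not know whether the dependence on $m$ in Claim 1 or the additive term in Theorem 3 is needed. The lower bound of Theorem 2 uses a particular team size, and much larger teams may need fewer types.

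## A Verifying Condition (A) for Some Production Functions

**Total production and CES.** Let $g=h\circ\sigma$, where $\sigma(P)$ is the sum of the elements of $P$. If $g(P)\le g(P')$ but $\sigma(P)>\sigma(P')$, then $h$ is constant on $[\sigma(P'),\infty)$. Replacing $P$ by $P'$ then changes no term of (A). We may therefore assume $\sigma(P)\le\sigma(P')$, and likewise $\sigma(Q)\le\sigma(Q')$. Now (A) follows because $h$ is concave and non-decreasing. For CES, apply this argument to $p$-th powers, with $h(z)=z^{1/p}$.

**Best-shot and success-probability.** If $g(P)=v$ and $g(Q)=w$, then $g(P+Q)$ equals $\max\{v,w\}$ and $v+w-vw$, respectively. In both cases the increments in $v$ are non-negative and non-increasing in $w$.

**Equality in (B).** Suppose that (S) and (M) hold and that (B) holds with equality. Suppose also that $\phi(t)=g(\{t\})$ is continuous and strictly increasing, vanishes at $0$, and takes every value of $g$. Define $v*w=g(\{\phi^{-1}(v),\phi^{-1}(w)\})$.

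This operation is commutative and non-decreasing, and $v*0=v$ by (S). Equality in (B) shows that it is associative and that $g(P+Q)=g(P)*g(Q)$. By (M), it is 1-Lipschitz in each argument. Thus for $v\le v'$ the intermediate value theorem gives $z$ with $v*z=v'$. The difference
$$v'*w-v*w=(v*w)*z-v*w$$
is non-negative, and it is non-increasing in $w$ by (M). This is (A).

## B Proof of Lemmas

### B.1 Proof of Lemma 1

If $|y|\le k$, add agents from the pool, exhausting one type before starting another.

If $|y|>k$, list the members type by type and charge each its marginal contribution to its predecessors. The charges sum to $u(y)$. By submodularity, they are non-increasing within each type, and every subset has utility at least its total charge. Keep whole types in decreasing order of average charge, followed by an initial segment of one more type, so that $k$ members are kept. Their average charge is at least $u(y)/|y|$. ∎

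### B.2 Proof of Lemma 2

Let $s=C_0M$ for a large absolute constant $C_0$. Suppose that the current team $x\le c$ splits $r>s$ types. Put $\eta=\epsilon s/(80r)$, and take an $\eta$-sketch of $x$ with $K\le e^{80r/C_0}$ labels.

**One exchange.** Let $q=\lfloor r/4\rfloor\ge r/5$. Choose a set $I$ of $2q$ split types such that either all have $x_i\le c_i/2$ or all have $x_i>c_i/2$. For $A\subseteq I$, let $y_A$ have coordinates $\min\{x_i,c_i-x_i\}$ on $A$ and zero elsewhere.

Classify the $q$-element subsets $A$ of $I$ by the label of $y_A$, the label of $x-y_A$, and the integer $\lfloor|y_A|/(\eta|x|)\rfloor$. There are at least $4^q/(2q+1)$ subsets and at most $K^2(1+1/\eta)$ classes. By Hoeffding's inequality, at most $4^qe^{-q/4}$ subsets of $I$ lie within Hamming distance $q/2$ of a given subset.

We have $1/\epsilon\le e^M\le e^{r/C_0}$ and $r>C_0\log2$. Hence, for large $C_0$,
$$(2q+1)K^2(1+1/\eta)\le81r(r+1)e^{161r/C_0}<e^{r/20}\le e^{q/4}.$$
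Some class therefore contains sets $A,A'$ at distance greater than $q/2$. They have equal sizes, so $|A\setminus A'|=|A'\setminus A|>q/4\ge r/20$.

Consider the teams $x^\pm=x\pm(y_A-y_{A'})$. Both lie between $0$ and $c$, agree with $x$ outside $I$, and have size at most $(1+\eta)|x|$. If $x_i\le c_i/2$ on $I$, every decreased coordinate becomes $0$. Otherwise, every increased coordinate becomes $c_i$. So both teams split at most $19r/20$ types. By Definition 3, one of them has utility at least $(1-\eta)u(x)$, and we move to that team.

**Iteration.** Repeat until at most $s$ types are split. Summing from the last step backwards, the values of $\eta$ total at most
$$\frac{\epsilon}{80}\sum_{j\ge0}(19/20)^j=\frac\epsilon4.$$
The final team has size at most $e^{\epsilon/4}k$ and retains at least a fraction $1-\epsilon/4$ of the utility. Lemma 1 gives a team of size $k$ that splits at most $s+1$ types and retains at least a fraction $(1-\epsilon/4)e^{-\epsilon/4}\ge1-\epsilon$. ∎

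### B.3 Proof of Lemma 3

Let $V$ be the range of $g$. By the first inequality in (A), $g(P)=g(P')$ implies $g(P+Q)=g(P'+Q)$. Hence $g(P+Q)=G(g(P),g(Q))$ for a symmetric function $G$ on $V\times V$ with $G(v,0)=v$. By (A), the increments of $G$ in one argument are non-negative and non-increasing in the other. In particular, $G$ is 1-Lipschitz in each argument.

Let $U,U',W,W'$ be independent and distributed as the outputs of $y,y',x-y,x-y'$. Then
$$\Delta(y,y')=\mathbf E[G(U,W)+G(U',W')-G(U,W')-G(U',W)]. \tag{3}$$
We bound the right side for arbitrary independent integrable variables with values in $V$.

Suppose first that they take values among $0=v_0<\dots<v_N$. For $i,j\ge1$, define
$$\omega_{ij}=G(v_i,v_{j-1})+G(v_{i-1},v_j)-G(v_i,v_j)-G(v_{i-1},v_{j-1})\ge0.$$
This array is symmetric. Telescoping gives $\sum_j\omega_{ij}\le v_i-v_{i-1}$ and, for $v,w$ on the grid,
$$G(v,w)=v+w-\sum_{i,j}\omega_{ij}\mathbf 1[v\ge v_i]\mathbf 1[w\ge v_j].$$
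Let $d_i=\Pr[U\ge v_i]-\Pr[U'\ge v_i]$, and define $d'_j$ in the same way from $W,W'$. Then (3) equals $-\sum_{i,j}\omega_{ij}d_id'_j$. By Cauchy–Schwarz, its absolute value is at most
$$\Big(\sum_i(v_i-v_{i-1})d_i^2\Big)^{1/2}\Big(\sum_j(v_j-v_{j-1})d_j'^2\Big)^{1/2}.$$
This is the required product of distances between tail functions.

In general, enumerate a countable dense subset of $V$, starting with $0$, and round each variable to the nearest of the first $N$ points. The rounded variables converge in $L^1$ by dominated convergence. So (3) converges, because $G$ is Lipschitz. The tail functions converge in $L^1(\mathbb R_+)$, and hence also in $L^2(\mathbb R_+)$. ∎

## C Proof of Theorems

A team of utility zero has a sketch with one label, so we assume $u(x)>0$ when constructing sketches. In the lower bounds we use
$$e^{-z}-1+z\ge z^2/3\quad\text{for }|z|\le1. \tag{4}$$
We write $N_P(t)$ for the number of elements of $P$ that exceed $t$.

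### C.1 Proof of Theorem 1

We use the following result ([BS67]; see [vdVW96, Theorem 2.7.5]). For every probability measure $\mu$ on $\mathbb R$ and every $0<\delta<1$, the monotone functions from $\mathbb R$ to $[0,1]$ can be covered by $\exp(O(1/\delta))$ balls of radius $\delta$ in $L^2(\mu)$.

**Lemma 4.** *Let $b\ge0$ and $0<\eta<1$. The non-increasing functions $f:\mathbb R_+\to[0,1]$ with $\int f\le b$ can be partitioned into $\exp(O(1/\sqrt\eta))$ classes so that $\|f-\tilde f\|^2\le\eta b$ for all $f,\tilde f$ in the same class.*

*Proof.* The case $b=0$ is trivial. Otherwise, rescale the argument so that $b=1$. Then $f(t)\le\min\{1,1/t\}$, and the mean value theorem gives
$$(f-\tilde f)^2\le16\min\{1,t^{-3/2}\}\,(f^{1/4}-\tilde f^{1/4})^2.$$
Apply the covering result to the functions $f^{1/4}$, with $\mu(dt)=\frac13\min\{1,t^{-3/2}\}\,dt$ and $192\delta^2=\eta$. ∎

**Proof of the upper bound.** For $y\le x$ we have $\int f_y=u(y)\le u(x)$. Label $y$ by the class of $f_y$ in Lemma 4, with $b=u(x)$. By Lemma 3 this is an $\eta$-sketch. Since $1/\sqrt\eta\le\epsilon^{-1/2}(\epsilon/\eta)$ for $\eta\le\epsilon$, Lemma 2 applies with $M=O(1/\sqrt\epsilon)$.

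**Proof of the lower bound.** Let $n=2s$ and $\tau_i=1+i/n$ for $1\le i\le n$. Choose $x$ of size $k$ with every $x_i\ge\lfloor k/n\rfloor\ge k/(2n)$. For a team $y$ of size $k$ and $\tau\ge0$, define
$$H_y(\tau)=\sum_i\frac{y_i}{k\tau_i}\mathbf 1[\tau<\tau_i]. \tag{5}$$
Then $0\le H_y\le1$ and $\int H_y=1$.

Let $t(\tau)=\int_0^\tau e^{H_x}$. Type $i$ has performance $t(\tau_i)$ with probability $1-e^{-1/(k\tau_i)}$, and zero otherwise. The best performance in $y$ exceeds $t(\tau)$ with probability $1-e^{-H_y(\tau)}$, so
$$u(y)=\int_0^\infty(1-e^{-H_y})e^{H_x}\,d\tau.$$
In particular, $u(x)=\int(e^{H_x}-1)\le e-1$. The function $D=H_y-H_x$ has integral zero, so (4) gives
$$u(x)-u(y)=\int(e^{-D}-1+D)\ge\frac13\int D^2.$$

If $y_i=0$, then $D$ has a jump of size $x_i/(k\tau_i)\ge1/(4n)$ at $\tau_i$. It is constant on each of the two adjacent open intervals of length $1/(2n)$, and so $|D|\ge1/(8n)$ on one of them. These intervals are disjoint for different $i$. If $y$ uses at most $s$ types, then at least $s$ coordinates vanish, and
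$$\int D^2\ge\frac{s}{128n^3}=\frac1{1024s^2}.$$
The claim follows because $3\cdot1024\,(e-1)<6000$. ∎

### C.2 Proof of Corollary 1

For $s$ at least a large constant $s_0$, the first statement is Theorem 1 with $\epsilon=O(1/s^2)\le1/2$. For smaller $s$, take a team with at most $s_0$ types and utility at least $u(S)/2$. By subadditivity and monotonicity, one of its types has $a_i^k\ge u(S)/(2s_0)$.

Each round of an $s$-test rule splits at most one new type. Conversely, every team that splits at most $s$ types is the output of such a rule. The first ranking starts with the fully used types and then the first split type, and each later ranking starts with one further split type. The remaining statements now follow from Theorem 1. For the lower bound, use the pool with $k+1$ agents of each of its $2s$ types. ∎

### C.3 Proof of Claim 1

Top-$m$ production is $g(P)=\int_0^\infty\min\{N_P(t),m\}\,dt$. For non-negative integers $v,w$,
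$$\min\{v+w,m\}=\min\{v,m\}+\min\{w,m\}-\sum_{j=1}^m\mathbf 1[v\ge j]\,\mathbf 1[w\ge m+1-j].$$
With $f_y^j(t)=\Pr[N_{X(y)}(t)\ge j]$, this gives
$$\Delta(y,y')=-\sum_{j=1}^m\int(f_y^j-f_{y'}^j)(f_{x-y}^{m+1-j}-f_{x-y'}^{m+1-j}).$$
Let $b_j=\int f_x^j$, so that $\sum_jb_j=u(x)$. Label $y$ by the classes of $f_y^1,\dots,f_y^m$ in Lemma 4, with bounds $b_1,\dots,b_m$. Matching labels give
$$\Delta(y,y')\le\eta\sum_j\sqrt{b_jb_{m+1-j}}\le\eta\,u(x).$$
There are $\exp(O(m/\sqrt\eta))$ labels, and Lemma 2 applies. ∎

### C.4 Proof of Theorem 2

Let $\alpha=1/p$ and $\mu(d\lambda)=\gamma\lambda^{-1-\alpha}d\lambda$ on $(0,\infty)$, where $\gamma=\alpha/\Gamma(1-\alpha)\le\alpha$. Then $z^\alpha=\int(1-e^{-\lambda z})\,d\mu$. Let $Z_y$ be the sum of the $p$-th powers of the performances in $y$, and let $L_y(\lambda)=\mathbf E[e^{-\lambda Z_y}]$. We have
$$u(y)=\int(1-L_y)\,d\mu,\qquad\Delta(y,y')=-\int(L_y-L_{y'})(L_{x-y}-L_{x-y'})\,d\mu. \tag{6}$$

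**Proof of the upper bound.** Scale the performances so that $u(x)=1$, and put $\delta=\eta/2$. For $y\le x$,
$$0\le1-L_y(\lambda)\le\min\{1,\mathbf E[(\lambda Z_y)^\alpha]\}\le\min\{1,\lambda^\alpha\}.$$
So each of the ranges $\lambda<\delta^p$ and $\lambda>\delta^{-p}$ contributes at most $\delta$ to $\int(L_y-L_{y'})^2d\mu$. The remaining range has measure at most $1/\delta$. If $|L_y-L_{y'}|\le\delta$ on that range, the whole integral is at most $3\delta\le2\eta$. By (6) and Cauchy–Schwarz, any labelling that ensures this for equal labels is an $\eta$-sketch.

The function $\tau\mapsto L_y(e^\tau)$ is analytic and bounded by $1$ on the strip $|\operatorname{Im}\tau|<\pi/2$. By Cauchy's estimate, its Taylor coefficients at any real point lie in $[-1,1]$. Cover the range $|\tau|\le p\log(1/\delta)$ by $O(p\log(1/\delta))$ unit intervals. At each midpoint, record the first $J=\lceil\log_2(8/\delta)\rceil$ coefficients, rounded down to multiples of $\delta/4$. Two functions with the same record differ on these intervals by at most
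$$\frac\delta4\sum_{j<J}2^{-j}+2\sum_{j\ge J}2^{-j}\le\delta.$$
There are $\exp(O(p\log^3(1/\eta)))$ records. Since $\log^3(1/\eta)=O((\epsilon/\eta)\log^3(1/\epsilon))$ for $\eta\le\epsilon$, Lemma 2 completes the proof.

**Proof of the lower bound.** We first show that exponentials with geometrically spaced rates are quantitatively independent.

**Lemma 5.** *Let $\ell>0$ and $z_j=e^{-j/\ell}$ for $1\le j\le d$. For $v\in\mathbb R^d$, let $\psi_v(\lambda)=\sum_jv_j(1-e^{-\lambda z_j})$. Then*
$$\int\psi_v^2\,d\mu\ge\frac{\gamma}{16d^2}\,e^{-\alpha d/\ell-\pi^2\ell}\,\|v\|_\infty^2.$$

*Proof.* Choose $j$ with $|v_j|=\|v\|_\infty$, and let
$$R(z)=\frac{z}{(z+z_j)^2}\prod_{i\ne j}\frac{z-z_i}{z+z_i}.$$
By partial fractions, $R$ is the Laplace transform of an exponentially decaying function $\varphi$ on $\mathbb R_+$. Since $R$ vanishes at $0$ and at every $z_i$ with $i\ne j$, we have $\int\varphi\psi_v\,d\lambda=-v_jR(z_j)$.

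The function $-\log\tanh(t/2)$ is decreasing and has integral $\pi^2/4$ over $(0,\infty)$. Therefore
$$|R(z_j)|=\frac1{4z_j}\prod_{i\ne j}\tanh\frac{|i-j|}{2\ell}\ge\frac{e^{-\pi^2\ell/2}}{4z_j}.$$

At a purely imaginary point of modulus $\omega$, each factor $(z-z_i)/(z+z_i)$ has modulus $1$, and its derivative has modulus $2z_i/(\omega^2+z_i^2)\le1/\omega$. At such a point, $|R|^2\le1/(\omega^2+z_j^2)$ and $|R'|\le d/(\omega^2+z_j^2)$. Plancherel's theorem gives
$$\int\varphi^2\,d\lambda\le\frac1{2z_j},\qquad\int\lambda^2\varphi^2\,d\lambda\le\frac{d^2}{4z_j^3}.$$
Since $(\lambda z_j)^{1+\alpha}\le1+(\lambda z_j)^2$, we get $\int\lambda^{1+\alpha}\varphi^2\,d\lambda\le d^2z_j^{-2-\alpha}$. By Cauchy–Schwarz,
$$v_j^2R(z_j)^2\le d^2z_j^{-2-\alpha}\,\gamma^{-1}\int\psi_v^2\,d\mu.$$
The lemma follows because $z_j\ge e^{-d/\ell}$. ∎

Now set
$$\ell=\lfloor\log(1/\epsilon)/15\rfloor,\qquad d=\lceil p\ell^2\rceil+1,\qquad k=(d-1)\ell\ge p\ell^3.$$
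We construct $k$ types and take $x=(1,\dots,1)$. Let $b=(1/d,\dots,1/d)\in\mathbb R^d$, and consider the hyperplane
$$E=\Big\{v\in\mathbb R^d:\int e^{-\psi_b}\psi_v\,d\mu=0\Big\}.$$

Draw $w_1,\dots,w_k$ independently and uniformly from the Euclidean ball of radius $1/(2d)$ about the origin in $E$. If $y\ne x$ is a team of size $k$, then some $y_i-1$ is a non-zero integer. Conditioning on all vectors but $w_i$ and comparing volumes gives
$$\Pr\Big[\Big\|\sum_i(y_i-1)w_i\Big\|_2\le\frac{4^{-\ell}}{2d}\Big]\le4^{-\ell(d-1)}=4^{-k}.$$
There are fewer than $4^k$ teams of size $k$, so we can fix the vectors so that none of these events occurs.

Let $\bar w$ be their average. The vector $(b+w_i-\bar w)/k$ is non-negative. Define type $i$ by $X_i^p=\sum_jz_jN_{ij}$, where the $N_{ij}$ are independent Poisson variables whose means are the coordinates of this vector. For a team $y$ of size $k$, we have $L_y=\exp(-\psi_b-\psi_v)$, where
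$$v=\frac1k\sum_iy_i(w_i-\bar w)=\frac1k\sum_i(y_i-1)w_i\in E.$$
The first expression shows that $\|v\|_\infty\le1/d$, so $|\psi_v|\le1$. The second shows that $v=0$ for $y=x$, and that $\|v\|_\infty\ge4^{-\ell}/(2kd^{3/2})$ otherwise. Also $0\le\psi_b\le1$ and $\alpha d/\ell\le\ell+2$.

For $y\ne x$, we combine (6), the definition of $E$, (4) and Lemma 5 to get
$$u(x)-u(y)=\int e^{-\psi_b}(e^{-\psi_v}-1+\psi_v)\,d\mu\ge\frac{\gamma\,e^{-(1+\pi^2+\log16)\ell}}{192\,e^3k^2d^5}.$$
Since $1+\pi^2+\log16<14$, the right side exceeds $e^{-14\ell}>\epsilon$ once $\ell$ is large in terms of $p$. Finally, $u(x)\le(\mathbf E[Z_x])^\alpha\le1$. So $x$ is the only team of size $k$ with utility at least $(1-\epsilon)u(x)$, and it has $k$ types. ∎

### C.5 Proof of Theorem 3

**Proof of the upper bound.** Let $\delta$ be a sufficiently small constant multiple of $\epsilon$. Let $r_0=C_1\delta^{-2}\log(1/\delta)$ for a large absolute constant $C_1$. Since $\kappa^*\le k$, we may assume $k>r_0$. Fix a team $x\le c$ of size $k$, and discard the types it does not use.

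Break ties between performances by independent uniform marks, so that all distributions are atomless. The *rank* of a performance is the mass that $\sum_ix_iF_i$ places above it. Almost surely, a performance is a non-increasing function of its rank. The set $T_r$ of performances of rank at most $r$ has mass $r$, for $0\le r\le k$.

Call type $i$ *heavy* if $F_i(T_{r_0})>\delta$, and *light* otherwise. There are at most $r_0/\delta$ heavy types. If all types are heavy, then $x$ itself satisfies the bound, so assume that some type is light.

Let $Y$ be the multiset of performances of the heavy members, and let $\nu=\sum_{i\text{ light}}x_iF_i$. For a finite measure $\rho$, let $\Pi(\rho)$ be a Poisson process with intensity $\rho$, independent of $Y$, and define
$$\Phi(\rho)=\mathbf E[g(Y+\Pi(\rho))].$$
By the charging argument of Appendix B.1, keeping each element of a multiset with probability at least $q$ retains at least a fraction $q$ of its value in expectation. Hence
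$$\Phi(\theta\rho)\le\theta\,\Phi(\rho)\quad\text{for }\theta\ge1. \tag{7}$$

*Step 1: replacing the light members by a Poisson process.* Obtain $P$ from $X(x)$ by deleting each element independently with probability $\delta$. Then $\mathbf E[g(P)]\ge(1-\delta)u(x)$. Let $Q=Y+\Pi((1+2\delta)\nu)$, where the Poisson process is a sum of independent processes, one for each light member.

For $q\le\delta$ we have $1-e^{-(1+2\delta)q}\ge q$. We can therefore couple each light member to its own process so that its performance, whenever it lies in $T_{r_0}$, is a point of that process. Then $P\cap T_{r_0}\subseteq Q$.

For every $r$, the count $|P\cap T_r|$ is a sum of independent indicators and has mean $(1-\delta)r$. The count $|Q\cap T_r|$ is a sum of independent indicators and a Poisson variable, and has mean at least $r$. Let $r_j=\min\{k,r_0(1+\delta/4)^j\}$. By Chernoff bounds, the inequalities
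$$|P\cap T_{r_{j+1}}|\le(1-\delta/2)r_j\le|Q\cap T_{r_j}|$$
fail with probability at most $2\exp(-\Omega(\delta^2r_j))$. When $r_j<k$ we have $r_j\ge r_0(1+j\delta/4)$. So for large $C_1$, the event $\mathcal B$ that they fail for some such $j$ has probability at most $\delta^2$.

Outside $\mathcal B$, we have $|P\cap T_r|\le|Q\cap T_r|$ for all $r$. Then $Q$ dominates $P$ in sorted order, and $g(P)\le g(Q)$. On $\mathcal B$, subadditivity gives $g(P)\le g(Q)+W$, where $W=g(X(x)\setminus T_{r_0})$.

We bound the second moment of $W$. The multiset $X(x)$ meets $T_{r_0}$ with probability at least $1-e^{-r_0}\ge1/2$, so $g(\{t\})\le2u(x)$ for every $t\notin T_{r_0}$. Write $W=\sum_iW_i$ as the sum of the successive marginal contributions of the members. Then $0\le W_i\le2u(x)$. Moreover, $\sum_{j>i}W_j$ is at most the output of the members after $i$, which is independent of $W_i$ and has mean at most $u(x)$. Expanding the square gives $\mathbf E[W^2]\le4u(x)^2$.

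By Cauchy–Schwarz, $\mathbf E[W\mathbf 1_{\mathcal B}]\le2\delta u(x)$. Together with (7), this yields
$$(1-3\delta)u(x)\le\mathbf E[g(Q)]\le(1+2\delta)\Phi(\nu). \tag{8}$$

*Step 2: reducing the number of light types.* Partition the performance axis, from the top down, into cells $J_0,\dots,J_d$. Take $\nu(J_0)=\delta$ and $\nu(J_j)=\delta^2(1+\delta)^{j-1}$ for $j\ge1$, except that the last cell may have less mass. Then $d=O(\delta^{-1}\log(k/\delta))$. Since $k>r_0$, we have $d+2\le\delta k$ for large $C_1$.

Let $b=\int_{J_0}g(\{t\})\,d\nu$. Consider real vectors $z$, indexed by the light types, such that $0\le z_i\le c_i$ and the measure $\nu'=\sum_iz_iF_i$ satisfies
$$\nu'(J_j)=\nu(J_j)\ \ (0\le j\le d),\qquad\int_{J_0}g(\{t\})\,d\nu'=b.$$
This polytope contains the light part of $x$. Choose a vertex $z$. At most $d+2$ of its coordinates lie strictly between their bounds, and $\sum_iz_i$ equals the number of light members.

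Let the subscript $\ge j$ denote restriction to $J_j\cup\dots\cup J_d$. Then
$$\begin{aligned}
\Phi(\nu)&\le\Phi(\nu_{\ge2})+(1+\delta)b,\\
\Phi(\nu_{\ge2})&\le(1+\delta)\,\Phi(\nu'_{\ge1}),\\
\Phi(\nu')&\ge e^{-\delta}\big(\Phi(\nu'_{\ge1})+b\big).
\end{aligned}$$
The first inequality follows from subadditivity, because $J_1$ lies below $J_0$ and has $\delta$ times its mass. The second follows from (7) and monotonicity, because $J_j$ lies above $J_{j+1}$ and $\nu(J_{j+1})\le(1+\delta)\nu'(J_j)$ for $1\le j<d$. The third counts only the outcomes in which $\Pi(\nu')$ has zero points or one point in $J_0$. Combining the three gives
$$\Phi(\nu')\ge e^{-\delta}\Phi(\nu)/(1+\delta). \tag{9}$$

*Step 3: returning to a team.* Let $y_i=x_i$ for heavy types and $y_i=\lceil z_i\rceil$ for light types. The process $\Pi(\nu')$ consists of independent Poisson numbers of performances of each type, with means $z_i$. Utility is non-decreasing and concave in each multiplicity. Applying Jensen's inequality to one type at a time gives $u(y)\ge\Phi(\nu')$.

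The team $y\le c$ splits at most $r_0/\delta+d+2$ types and has size at most $k+d+2\le(1+\delta)k$. By (8), (9) and Lemma 1, there is a team of size $k$ with at most one more split type and utility at least $(1-O(\delta))u(x)$. This proves the upper bound.

**Proof of the lower bound.** Let $s=\lfloor(\log k)/(C_2\epsilon)\rfloor$ for a large absolute constant $C_2$. Put $n=2s$ and $\ell=(\log k)/4$. For sufficiently small $\epsilon$ and $k\ge\epsilon^{-9}$, we have $\ell\le n\le k$ and $k\ge256$.

Let $\tau_i=k^{-1/4}e^{-i\ell/n}\in[k^{-1/2},k^{-1/4}]$ for $1\le i\le n$. Type $i$ has performance $\tau_i$ with probability $1/(k\tau_i)$, and zero otherwise. Choose $x$ of size $k$ with every $x_i\ge k/(2n)$, and define $H_y$ by (5) with these $\tau_i$. For every team $y$ of size $k$, we have $H_y(t)=\mathbf E[N_{X(y)}(t)]$ and $\int H_y=1$.

*Step 1: a function that rewards diversity.* Let
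$$\Lambda(P)=\int_0^\infty\min\{N_P(t),H_x(t)\}\,dt.$$
This function satisfies (S) and takes values in $[0,1]$. Adding an element $v$ increases it by at most $v$. The variance of $N_{X(x)}(t)$ is at most $H_x(t)$, and $H_x$ vanishes beyond $k^{-1/4}$. Hence
$$\mathbf E[\Lambda(X(x))]\ge1-\int\sqrt{H_x}\ge1-k^{-1/8}. \tag{10}$$

If $y_i=0$, then $H_y-H_x$ has a jump of size at least $1/(2n\tau_i)$ at $\tau_i$. It is constant on each of the intervals $(\tau_ie^{-\ell/(2n)},\tau_i)$ and $(\tau_i,\tau_ie^{\ell/(2n)})$, which have length at least $\tau_i\ell/(4n)$. Together they contribute at least $\ell/(8n^2)$ to $\int|H_y-H_x|$, and they are disjoint for different $i$. If $y$ uses at most $s$ types, Jensen's inequality gives
$$\mathbf E[\Lambda(X(y))]\le\int\min\{H_y,H_x\}=1-\frac12\int|H_y-H_x|\le1-\frac{\ell}{64s}. \tag{11}$$

*Step 2: enforcing (M) and (B).* Fix a smooth non-decreasing function $\theta$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. Put $C_\theta=2\|\theta'\|_\infty+\|\theta''\|_\infty$ and $\beta=1/(1+C_\theta)$. With $\sigma(P)=\sum_{t\in P}t$, define
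$$\Psi(P)=\theta\Big(\sum_{t\in P}\min\{t,1/4\}\Big)\Lambda(P),\qquad g(P)=1-e^{-\sigma(P)}\big(1-\beta\Psi(P)\big).$$
Neither function decreases when an element is added or increased.

On multisets with at most two elements, $\Psi$ vanishes and $g=1-e^{-\sigma}$. This gives (M). It also gives (B), because monotonicity of $\Psi$ implies
$$g(\{g^{-1}(g(P)),t\})=1-e^{-t}(1-g(P))\le g(P+\{t\}).$$

To check submodularity, fix $P$ and two elements $v,w$. Use the subscripts $0,v,w,vw$ for values at $P$, $P+\{v\}$, $P+\{w\}$ and $P+\{v,w\}$. Write $\partial F=F_{vw}-F_v-F_w+F_0$. Then
$$\partial\Psi=\theta_{vw}\,\partial\Lambda+(\theta_{vw}-\theta_v)(\Lambda_v-\Lambda_0)+(\theta_{vw}-\theta_w)(\Lambda_w-\Lambda_0)+\Lambda_0\,\partial\theta\le C_\theta vw.$$
With $K=1-\beta\Psi$, it follows that
$$\begin{aligned}
-e^{\sigma(P)+v+w}\,\partial g&=(e^v-1)(e^w-1)K_0+(e^w-1)(K_0-K_v)+(e^v-1)(K_0-K_w)+\partial K\\
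&\ge(1-\beta)vw-\beta C_\theta vw=0.
\end{aligned}$$
So $g$ satisfies (S).

*Step 3: comparing utilities.* For any team $y$ of size $k$, all performances are at most $1/4$, and $\sigma(X(y))$ has mean $1$ and variance at most $k^{-1/4}$. The expression $1-e^{-\sigma}(1-\beta\theta(\sigma)\Lambda)$ is Lipschitz in $\sigma\ge0$, uniformly over $\Lambda\in[0,1]$. Therefore
$$u(y)=1-\frac1e+\frac\beta e\,\mathbf E[\Lambda(X(y))]+O(k^{-1/8}).$$
By (10) and (11), every $y$ with at most $s$ types satisfies
$$u(x)-u(y)\ge\frac{\beta\ell}{64es}-O(k^{-1/8})\ge\frac{\beta C_2}{256e}\,\epsilon-O(\epsilon^{9/8})>\epsilon,$$
provided that $C_2$ is large enough. Since $u(x)\le1$, we conclude that $\kappa(g,k,\epsilon)>s$. ∎
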